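\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ave}{\mathrm{ave}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\QR}{\mathrm{QR}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\hT}{\widehat T_n}
\newcommand{\hU}{\widehat U_n}
\newcommand{\one}{\mathbf 1}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\Large\bf Order dependence and optimal splitting\\ in the extended cross-data-matrix methodology
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The extended cross-data-matrix (ECDM) estimator of a squared cross-covariance norm changes when the $n$ observations are listed in another order. We ask by how much, and whether another splitting rule can avoid this. For Gaussian data under the null hypothesis, we show that the worst order raises the test statistic by $(1+\sqrt{n/r_1})(1+\sqrt{n/r_2})$ standard errors, up to absolute constants, where $r_1,r_2$ are the effective ranks of the two blocks of variables. Sorting by the first principal component scores attains this rate. For a fixed order, the null variance exceeds that of the U-statistic by a fraction asymptotic to $2/n$. We prove that the smallest excess among all rules that split the sample into near halves has exact order $n^{-2}$. It is attained by a rule based on quadratic residues, whose test keeps its asymptotic level under every data-dependent order when $r_1r_2/(\log n)^4\to\infty$. Finally, we show that for balanced case-control data sorted by label, the ECDM estimator has asymptotic mean $2/5$ of its target.

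\medskip
\noindent{\small\textbf{Keywords:} Correlation test; Effective rank; Large $p$, small $n$; Quadratic residues; Sample splitting; U-statistic}
\end{abstract}

\section{Introduction}

Let $x_j=(x_{1j}^T,x_{2j}^T)^T$, $j=1,...,n$, be i.i.d.\ with $x_{lj}\in\mathbb R^{p_l}$ and $n\ge4$. The mean is unknown. Write $\Sigma_l=\Var(x_{lj})\ne O$, $\Sigma_*=\mathrm{Cov}(x_{1j},x_{2j})$ and $\Delta=\|\Sigma_*\|_F^2$. The problem is to estimate $\Delta$ and to test
\[
H_0:\Sigma_*=O\quad\mbox{vs.}\quad H_1:\Sigma_*\ne O.
\]
Yata and Aoshima \cite{YA16} gave an unbiased estimator $\hT$ of $\Delta$ and an asymptotically normal test by the {\it extended cross-data-matrix (ECDM) methodology} of \cite{YA13}. For each pair $i<j$, the sample is cut into two halves that separate $i$ from $j$, and each of the two observations is centered at the mean of its own half. The cut is made at position $(i+j)/2$, so $\hT$ depends on the order of the observations.

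The theory of \cite{YA16} applies to any order chosen independently of the data. Data files, however, are often sorted by a response or by a principal component. In this paper, we determine how far the order can move $\hT$, and how close to order-free any such splitting rule can be.

Iwana et al.\ \cite{IYIA} extended the ECDM test to strongly spiked eigenvalues. Song et al.\ \cite{Song} and Sz\'ekely and Rizzo \cite{SR} gave formulas for the symmetric competitor, a U-statistic $\hU$, and Zhang \cite{Zhang} developed its description by an orthogonal projection, which we use. Meinshausen et al.\ \cite{MMB} and Guo and Shah \cite{GS} treated the variability of split-based tests by aggregating random splits. Blom \cite{Blom} and Kong and Zheng \cite{KZ} used designs to select the terms of an incomplete U-statistic, and McCarthy \cite{Mc} used Hadamard matrices to select half-samples in surveys. Here every pair is kept, and what must be designed is the split attached to it. To our knowledge, neither the worst order for the ECDM nor the best choice of its splits has been studied.

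In Section 2, we define splitting designs and state the assumptions. In Section 3, we find the exact order of the effect of reordering on the ECDM test, for all $\Sigma_1$ and $\Sigma_2$. The effect never vanishes asymptotically. In Section 4, we prove a lower bound for all designs and attain its order by quadratic residues. In Section 5, we work out two examples. The proofs are in the Appendix.

\section{Designs and assumptions}

A {\it design} $D$ assigns to every $i\ne j$ a set $V_{ij}\subset\{1,...,n\}$ such that $i\in V_{ij}$, $\#V_{ij}\ge2$ and $V_{ji}$ is the complement of $V_{ij}$. We always require $\max_{i\ne j}|\#V_{ij}/n-1/2|\to0$ as $n\to\infty$. Let $e_i$ be the $i$-th coordinate vector of $\mathbb R^n$, let $X_l=(x_{l1},...,x_{ln})^T$, and put
\begin{gather*}
a_{ij}=\frac1{\#V_{ij}}\sum_{k\in V_{ij}}e_k,\qquad u_{ij}=\frac{e_i-a_{ij}}{(1-1/\#V_{ij})^{1/2}},\\
T_D=\frac2{n(n-1)}\sum_{i<j}(u_{ij}^TX_1X_1^Tu_{ji})(u_{ij}^TX_2X_2^Tu_{ji}).
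\end{gather*}
The unit vectors $u_{ij}$ and $u_{ji}$ have zero sums and disjoint supports, so $E(T_D)=\Delta$. In the {\it ECDM design}, $V_{ij}$ for $i<j$ consists of the $\lceil n/2\rceil$ cyclically consecutive indices ending at $\lfloor(i+j)/2\rfloor$. In that case $T_D=\hT$.

Let $W_{lD}$ be $T_D$ computed from $(X_l,X_l)$. The quantity $\delta=\{2\tr(\Sigma_1^2)\tr(\Sigma_2^2)\}^{1/2}/n$ is estimated by $\widehat\delta_D=(2W_{1D}W_{2D})^{1/2}/n$. Fix $\alpha\in(0,1/2)$ and let $\Phi(z_\alpha)=1-\alpha$, where $\Phi$ is the c.d.f.\ of $N(0,1)$. The test rejects $H_0$ when $T_D>z_\alpha\widehat\delta_D$. For the ECDM design it is the test of \cite{YA16}. For a permutation $\pi$, we write $T_D(\pi)$ and $\widehat\delta_D(\pi)$ for the values at $x_{\pi(1)},...,x_{\pi(n)}$. The {\it worst-order size} is
\[
\alpha_D^*=P_{H_0}\{T_D(\pi)>z_\alpha\widehat\delta_D(\pi)\mbox{ for some }\pi\}.
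\]

We use two forms of the null hypothesis:
\begin{description}
\item[(A-i)] $x_{1j}$ and $x_{2j}$ are independent;
\item[(A-ii)] $x_j$ is Gaussian and $\Sigma_*=O$.
\end{description}
Only second moments are needed under (A-i). Define
\[
r_l=\frac{\tr(\Sigma_l^2)}{\lambda_{\max}(\Sigma_l)^2}\in[1,p_l],\qquad
\kappa=\Big(1+\sqrt{\frac n{r_1}}\Big)\Big(1+\sqrt{\frac n{r_2}}\Big).
\]
Theorem 3.2 of \cite{YA16} implies that $\hT/\delta\Rightarrow N(0,1)$ under (A-ii) when $n\to\infty$ and $r_1r_2\to\infty$. In all limits, $p_l$ and $\Sigma_l$ may depend on $n$ in any way. The letters $c,C$ denote positive absolute constants.

\section{Order dependence of the ECDM}

\subsection{A fixed order}

Let $\cW$ be the space of symmetric $n\times n$ matrices with zero diagonal and zero row sums, with $\langle A,B\rangle=\tr(AB)$. Its dimension is $d=n(n-3)/2$. Let $\cP$ be the orthogonal projection onto $\cW$, and put
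\[
G_l=\cP(X_lX_l^T),\qquad \hU=\frac{\langle G_1,G_2\rangle}{2d},\qquad
\widetilde\delta=\frac{\sqrt2}{n}\cdot\frac{\|G_1\|_F\|G_2\|_F}{2d}.
\]
Then $\hU$ is the U-statistic with kernel $\prod_{l=1}^2\{(x_{l1}-x_{l2})^T(x_{l3}-x_{l4})/2\}$; see \cite{SR,Zhang}. The statistic $\widetilde\delta$ is the corresponding order-free estimator of $\delta$.

\begin{lem}\label{l31}
For every design and every data set, the average of $T_D(\pi)$ over all $\pi$ is $\hU$. There is a number $\varepsilon_D\ge0$, depending only on $D$, such that under (A-i)
\[
\Var(T_D)=(1+\varepsilon_D)\Var(\hU),\qquad \Var(\hU)=\tr(\Sigma_1^2)\tr(\Sigma_2^2)/d.
\]
\end{lem}

We call $\varepsilon_D$ the {\it excess variance} of $D$.

\begin{pro}\label{p31}
For the ECDM design, $n\varepsilon_D\to2$ as $n\to\infty$.
\end{pro}

Thus $\hT-\hU=O_P(\delta/\sqrt n)$ under (A-i) for any one fixed order.

\subsection{The worst order}

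Over all orders, the difference is never negligible.

\begin{thm}\label{t31}
Assume (A-ii). With probability tending to one as $n\to\infty$,
\[
c\kappa\le\max_\pi\frac{\hT(\pi)-\hU}{\delta}\le\max_\pi\frac{|\hT(\pi)-\hU|}{\delta}\le C\kappa.
\]
\end{thm}

The lower bound is attained by a single sort. Let $J=I_n-\one\one^T/n$ and $S_l=JX_lX_l^TJ$. Let $\ell_{l1}\ge\cdots\ge\ell_{l,n-1}$ be the eigenvalues of $S_l$ on $\one^\perp$, and put
\[
\gamma_l=\ell_{l1}-\frac1{n-2}\sum_{s=2}^{n-1}\ell_{ls}.
\]
Let $\xi_l=(\xi_{l1},...,\xi_{ln})^T$ be the first eigenvector, with $\|\xi_l\|^2=n$ and a random sign. Its entries are the standardized first principal component scores of block $l$. Let $\pi_*$ list the observations by increasing polar angle of $(\xi_{1j},\xi_{2j})$.

\begin{thm}\label{t32}
Assume (A-ii). As $n\to\infty$,
\[
\hT(\pi_*)-\hU=\tau\,\frac{\gamma_1\gamma_2}{n^2}\{1+o_P(1)\},\qquad \tau=\frac{4\pi-9}{6\pi^2}=0.0602\ldots,
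\]
and $P(\gamma_1\gamma_2/n^2\ge c\kappa\delta)\to1$.
\end{thm}

\begin{cor}\label{c31}
Assume (A-ii). For the ECDM design, as $n\to\infty$,
\[
\Phi(c\kappa-z_\alpha)+o(1)\le\alpha_D^*\le\Phi(C\kappa-z_\alpha)+o(1).
\]
In particular, $\liminf\alpha_D^*>\alpha$ always, and $\alpha_D^*\to1$ if and only if $\min\{r_1,r_2\}/n\to0$.
\end{cor}

\begin{rem}
The last condition holds when one block has fixed dimension, as in \cite{YA13}, or has a strongly spiked eigenvalue ($r_l=O(1)$). The order $\pi_*$ then makes the test reject a true null hypothesis with probability tending to one.
\end{rem}

\section{Optimal splitting designs}

\subsection{Lower bounds for all designs}

For distinct $i,j,k$, let $\sigma(i,j,k)=1$ if $k\in V_{ij}$ and $\sigma(i,j,k)=-1$ otherwise. Put $\sigma=0$ when two arguments coincide. Every design has $\sigma(j,i,k)=-\sigma(i,j,k)$. We call a triple {\it alternating} if $\sigma$ changes sign on it under every exchange of two arguments.

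\begin{thm}\label{t41}
For every sequence of designs, the following hold.
\begin{enumerate}
\item[(i)] If $n\varepsilon_D\to0$, then all but $o(n^3)$ triples are alternating.
\item[(ii)] $\liminf_{n\to\infty}n^2\varepsilon_D\ge12/5$.
\end{enumerate}
\end{thm}

By (ii), no design is exactly order-free for large $n$. The next result connects the excess variance to the worst order.

\begin{pro}\label{p41}
Assume (A-ii). For every sequence of designs and all large $n$,
\[
E\Big(\max_\pi|T_D(\pi)-\hU|\Big)\ge c\,n\varepsilon_D\,\delta.
\]
\end{pro}

Hence the left side can be $o(\delta)$ only if almost all triples are alternating.

\subsection{The quadratic residue design}

Let $n\ge9$, and let $q\equiv3\pmod4$ be a prime with $n\le q\le2n$. Let $\chi$ be the Legendre symbol modulo $q$, and choose distinct labels $t_1,...,t_n\in\mathbb F_q$. The {\it quadratic residue (QR) design} is given by
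\[
\sigma(i,j,k)=\chi\{(t_i-t_j)(t_j-t_k)(t_k-t_i)\}.
\]
This is the product around a triangle in Paley's tournament. Since $\chi(-1)=-1$, all triples are alternating. We require the labels to satisfy
\begin{equation}\label{bal}
|\#V_{ij}-\#V_{ji}|\le\sqrt n\quad\mbox{for all }i\ne j.
\end{equation}

\begin{rem}
Since $\sum_{x\in\mathbb F_q}\chi\{(x-s)(x-t)\}=-1$ for $s\ne t$, any labels satisfy (\ref{bal}) when $q-n+1\le\sqrt n$. For the sample size $n=118$ in \cite{YA16}, one can take $q=127$ and $t_j=j$. Suitable labels exist for every large $n$. Indeed, the prime number theorem for progressions, with its classical error term, gives $q-n\le n/(\log n)^2$. Omit $q-n$ random elements of $\mathbb F_q$. By Hoeffding's inequality and a union bound over $(s,t)$, the left side of (\ref{bal}) is at most $2+C\{(q-n)\log n\}^{1/2}=o(\sqrt n)$ with probability tending to one.
\end{rem}

\begin{thm}\label{t42}
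The QR design has $\varepsilon_{\QR}\le C/n^2$. Moreover, for every data set,
\[
\max_\pi|T_{\QR}(\pi)-\hU|\le C\widetilde\delta.
\]
\end{thm}

\begin{rem}\label{r3}
Both bounds have optimal order. For the first, this is Theorem \ref{t41}. For the second, the supremum of $|T_D-\hU|/\widetilde\delta$ over data sets is at least $\sqrt{6/5}+o(1)$ for every design, and it has order $n$ for the ECDM design. We do not know the best constant in Theorem \ref{t41}(ii).
\end{rem}

\begin{cor}\label{c41}
Assume (A-ii). As $n\to\infty$,
\[
\max_\pi\frac{|T_{\QR}(\pi)-\hU|}{\delta}=O_P\Big(\frac{(\log n)^2}{\min\{n,r_1r_2\}^{1/2}}\Big).
\]
If $r_1r_2/(\log n)^4\to\infty$, then $\alpha^*_{\QR}\to\alpha$.
\end{cor}

\begin{rem}
Thus the size inflation in Corollary \ref{c31} comes from the particular splits of the ECDM. For routine estimation of $\Delta$ we recommend $\hU$. It costs $O\{n^2(p_1+p_2)\}$ operations, as does $\hT$, while direct evaluation of $T_{\QR}$ costs more.
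\end{rem}

\section{Examples}

First, let $p_1=p_2=n$ and $\Sigma_1=\Sigma_2=I_n$ under (A-ii). Then $\ell_{l1}/n\to4$ by Geman \cite{Geman}, so $\gamma_l/n\to3$ in probability. By Theorem \ref{t32} and the proof of Corollary \ref{c31}, the ECDM test statistic in the order $\pi_*$ converges to $N(9\tau/\sqrt2,1)$. A nominal $5\%$ test has limiting size about $10\%$.

Next, we consider a case-control file in which the controls come first.

\begin{pro}\label{p51}
Let $p_2=1$, $P(x_{2j}=1)=P(x_{2j}=-1)=1/2$ and $\Delta>0$. Let $\pi_0$ list the observations by increasing $x_{2j}$, keeping the original order among ties. Then $E\{\hT(\pi_0)\}/\Delta\to2/5$ as $n\to\infty$.
\end{pro}

This holds for any $p_1$ and any distribution of $x_{1j}$ with finite second moments.

\appendix
\section{Proofs}

By translation and scaling, we take $E(x_j)=0$ and $\tr(\Sigma_l^2)=1$. Put $\lambda_l=r_l^{-1/2}$ and $g_l=\sqrt n+n\lambda_l$. Then $\delta=\sqrt2/n$ and $g_1g_2=n\kappa$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm of an operator on matrices, and $\ave$ for an average.

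Let $N=n(n-1)/2$. The matrices $M_{ij}=(u_{ij}u_{ji}^T+u_{ji}u_{ij}^T)/\sqrt2$ are unit vectors of $\cW$. Define a symmetric operator on $\cW$ by
\[
\cE A=\frac dN\sum_{i<j}\langle M_{ij},A\rangle M_{ij}-A.
\]
It has trace zero, and
\begin{equation}\label{rep}
T_D(\pi)-\hU=\langle G_1,\cE^\pi G_2\rangle/(2d),
\end{equation}
where $\cE^\pi$ is the conjugate of $\cE$ by the isometry of $\cW$ that permutes rows and columns by $\pi$.

\begin{proof}[Proof of Lemma \ref{l31}]
The space $\cW$ is the irreducible representation of the symmetric group indexed by $(n-2,2)$. Hence $\ave_\pi\cE^\pi$ is a scalar operator of trace zero, so it vanishes. For $A\in\cW$, we have $E\langle G_l,A\rangle=0$ and $E\langle G_l,A\rangle^2=2\|A\|_F^2$. Under (A-i), every operator $\cA$ on $\cW$ therefore satisfies
\begin{equation}\label{iso}
E\langle G_1,\cA G_2\rangle^2=4\|\cA\|_{\HS}^2.
\end{equation}
Taking $\cA=I$ and $\cA=I+\cE$ gives the result with $\varepsilon_D=\|\cE\|_{\HS}^2/d$.
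\end{proof}

\begin{proof}[Proof of Proposition \ref{p31}]
We have $1+\varepsilon_D=dN^{-2}\sum_{i<j}\sum_{k<l}\langle M_{ij},M_{kl}\rangle^2$, where
\[
\langle M_{ij},M_{kl}\rangle=(u_{ij}^Tu_{kl})(u_{ji}^Tu_{lk})+(u_{ij}^Tu_{lk})(u_{ji}^Tu_{kl}).
\]
This is $1$ for equal pairs and $O(n^{-2})$ for disjoint pairs. For the pairs $\{i,j\}$ and $\{i,l\}$ it is $-\varphi/n+O(n^{-2})$, where
\[
\varphi=2I(l\in V_{ji})+2I(j\in V_{li})-4\#(V_{ji}\cap V_{li})/n.
\]
Since $d/N=1-2/(n-1)$, we get $n\varepsilon_D=2\,\ave_{i,j,l}\,\varphi^2-2+o(1)$.

Place index $j$ at $j/n$ on a circle of length one. Up to $O(1)$ indices, $V_{ji}$ is the half circle of points closer to $j$ than to $i$. The points $i,j,l$ cut the circle into three arcs. Let $y$ be the length of the arc joining $j$ and $l$, and let $R$ be the number of arcs longer than it. The two half circles overlap in length $(1-y)/2$, and the two indicators add up to $R$. So $\varphi$ converges in law to $2(R-1+y)$, with arc lengths uniform on the simplex. Here $E(R-1)^2=2/3$ and $E(y^2)=1/6$. The shortest and longest arcs have means $1/9$ and $11/18$, so $E\{y(R-1)\}=-1/6$. Hence $\ave\,\varphi^2\to2$.
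\end{proof}

\begin{lem}\label{mom}
Assume (A-ii). Let $t\ge n$ and $h_l=\sqrt t+\lambda_lt$. For every operator $\cA$ on $\cW$,
\[
\|\langle G_1,\cA G_2\rangle\|_{L^t}\le C(\sqrt t\,\|\cA\|_{\HS}+h_1h_2\|\cA\|).
\]
Also, $\|G_l\|$ and $\|X_lX_l^T-\tr(\Sigma_l)I_n\|$ have $L^n$-norms at most $Cg_l$.
\end{lem}

\begin{proof}
The Hanson--Wright inequality \cite{RV}, applied to $A\otimes\Sigma_l$ for a symmetric matrix $A$, gives
\begin{equation}\label{hw}
\|\langle X_lX_l^T-\tr(\Sigma_l)I_n,A\rangle\|_{L^t}\le C(\sqrt t\,\|A\|_F+\lambda_lt\|A\|).
\end{equation}
For $A\in\cW$, the inner product equals $\langle G_l,A\rangle$. The unit sphere has a $1/4$-net of at most $9^n$ points. So any random symmetric matrix $B$ satisfies $\|\,\|B\|\,\|_{L^t}\le18\sup_{\|x\|=1}\|x^TBx\|_{L^t}$.

Let $Z$ be an independent standard Gaussian vector in $\cW$. Since $x^T(\cA G_l)x=\langle G_l,\cA^*\cP(xx^T)\rangle$, the net bound gives the last assertion of the lemma and
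\[
\|\,\|\cA G_2\|\,\|_{L^t}\le Ch_2\|\cA\|,\qquad \|\,\|\cA^*Z\|\,\|_{L^t}\le C\sqrt t\,\|\cA\|.
\]
Gaussian concentration gives $\|\,\|\cA^*Z\|_F\|_{L^t}\le\|\cA\|_{\HS}+C\sqrt t\,\|\cA\|$. Condition first on $G_2$, and then on $Z$ using (\ref{hw}), to obtain
\[
\sqrt t\,\|\,\|\cA G_2\|_F\|_{L^t}\le C\|\langle\cA^*Z,G_2\rangle\|_{L^t}\le C\sqrt t\,(\|\cA\|_{\HS}+h_2\|\cA\|).
\]
Now apply (\ref{hw}) to $G_1$ with $A=\cA G_2$, conditionally on $G_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t31}]
We prove the upper bound by chaining. The lower bound follows from Theorem \ref{t32}. For $A\in\cW$, let $\cB A$ have zero diagonal and
\begin{equation}\label{B}
(\cB A)_{ij}=-e_i^TAa_{ji}-a_{ij}^TAe_j+a_{ij}^TAa_{ji}\quad(i\ne j).
\end{equation}
Then, with a nonrandom factor $w_n=1+O(1/n)$,
\begin{equation}\label{TB}
\hT=w_n\langle G_1+\cB G_1,G_2+\cB G_2\rangle/(2d).
\end{equation}

For $k=0,...,K=\lceil\log_2n\rceil$, cut $\{1,...,n\}$ into at most $2^k$ consecutive cells of length $h=\lceil n2^{-k}\rceil$, the last possibly shorter. Let $[i]$ be the first index in the cell of $i$. Define a vector $a^{(k)}_{ij}$ by $a^{(k)}_{ij}(s)=a_{[i][j]}([s])$ if $[i]\ne[j]$, and $a_{ij}^{(k)}=0$ otherwise. Let $\cB_k$ be (\ref{B}) with these vectors. Then $\cB_0=0$ and $\cB_K=\cB$.

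All entries of these vectors are $O(1/n)$. If $[i]\ne[j]$, the cyclic intervals $V_{ij}$ and $V_{[i][j]}$ differ by a shift of at most $h$. So $a_{ij}-a_{ij}^{(k)}$ has $O(h)$ nonzero entries. At most $h$ indices $i$ lie in the cell of $j$. Therefore
\[
\max_j\sum_{i\ne j}\|a_{ij}-a_{ij}^{(k)}\|^2\le Ch/n\le C2^{-k}.
\]
By Schwarz's inequality, each of the first two terms of (\ref{B}) changes by an operator of norm at most $C2^{-k/2}$ and Hilbert--Schmidt norm at most $C\sqrt n\,2^{-k/2}$. Since all the vectors have squared length $O(1/n)$, the change in the third term has Hilbert--Schmidt norm at most $C2^{-k/2}$. Thus
\begin{equation}\label{Bk}
\|\cB-\cB_k\|\le C2^{-k/2},\qquad\|\cB-\cB_k\|_{\HS}\le C\sqrt n\,2^{-k/2}.
\end{equation}
In particular, $\|\cB\|$, $\|\cB_k\|$ and $\|\cE\|$ are at most $C$.

Let $F_k(\pi)$ be $\langle G_1+\cB_kG_1,G_2+\cB_kG_2\rangle$ computed in the order $\pi$. The increment $F_k(\pi)-F_{k-1}(\pi)$ is a bilinear form in $(G_1,G_2)$ whose operator obeys the bounds in (\ref{Bk}). The form $F_k(\pi)$ depends on $\pi$ only through the cell assigned to each observation. So there are at most $4^{kn}$ distinct increments at level $k$. Lemma \ref{mom} with $t=kn$ gives
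\[
\Big\|\max_\pi|F_k(\pi)-F_{k-1}(\pi)|\Big\|_{L^{kn}}\le4\max_\pi\|F_k(\pi)-F_{k-1}(\pi)\|_{L^{kn}}\le Ck^22^{-k/2}g_1g_2.
\]
Summing over $k$, we see that $\max_\pi|F_K(\pi)-\langle G_1,G_2\rangle|$ has $L^n$-norm at most $Cn\kappa$. The upper bound follows from Markov's inequality, (\ref{TB}) and $\hU=O_P(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t32}]
{\it Step 1: the gaps.} We drop the index $l$ and show that $P(\gamma\ge cg)\to1$. The U-statistic $\|G\|_F^2/(2d)$ has a kernel of mean one and bounded variance, so
\begin{equation}\label{GF}
\|G\|_F/n=1+o_P(1).
\end{equation}
On $\one^\perp$ we can write $S=\sum_s\mu_sz_sz_s^T$, where $\lambda=\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $\Sigma$ and the $z_s$ are independent standard Gaussian vectors. Let $S_0=S-\tr(S)J/(n-1)$. Then $\gamma\ge\lambda_{\max}(S_0)$.

If $\lambda\ge n^{-1/2}$, the quadratic form of $S_0$ at $z_1/\|z_1\|$ is $\lambda\|z_1\|^2+O_P(1)=n\lambda\{1+o_P(1)\}$, which suffices. If $\lambda<n^{-1/2}$, Lemma \ref{mom} gives $\|S_0\|\le C\sqrt n$ with probability tending to one. Since $\cP S_0=G$ and $\tr(S_0)=0$,
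\[
\|G\|_F^2\le\|S_0\|_F^2\le2n\|S_0\|\lambda_{\max}(S_0).
\]
By (\ref{GF}), $\gamma\ge c\sqrt n$ with probability tending to one. This proves the second assertion.

{\it Step 2: reduction to the scores.} The largest eigenvalue of $S_l$ is almost surely simple. Write
\[
S_l=\gamma_l\xi_l\xi_l^T/n+(\ell_{l1}-\gamma_l)J+S_l',
\]
where $S'_l$ is traceless and supported on $\{\one,\xi_l\}^\perp$. The law of $S_l$ is invariant under orthogonal maps of $\one^\perp$. Hence $\xi_l$ is uniform on a sphere in $\one^\perp$ and is independent of the eigenvalues. Given $\xi_l$, the law of $S'_l$ is invariant under orthogonal maps of $\{\one,\xi_l\}^\perp$. The traceless symmetric matrices on that space form an irreducible representation of dimension $d$. Also, $E\|S'_l\|_F^2\le E\|S_l-\tr(\Sigma_l)J\|_F^2=n(n-1)$. It follows that $E(\langle S'_l,A\rangle^2\,|\,\xi_l)\le C\|A\|_F^2$ for all symmetric $A$.

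Substitute $G_l=\gamma_l\cP(\xi_l\xi_l^T)/n+\cP S'_l$ in (\ref{rep}), and condition on $(\xi_1,\xi_2)$, which determines $\pi_*$. Since $\|\cE\|\le C$ and $\|\cE\|_{\HS}\le C\sqrt n$, we get
\[
\hT(\pi_*)-\hU=\frac{\gamma_1\gamma_2}{n^2}(T^\xi-U^\xi)+O_P\Big(\frac{\gamma_1+\gamma_2+\sqrt n}{n^2}\Big).
\]
Here $T^\xi$ and $U^\xi$ are $\hT(\pi_*)$ and $\hU$ computed from the points $(\xi_{1j},\xi_{2j})$. By Step 1, the remainder is $o_P(\gamma_1\gamma_2/n^2)$.

{\it Step 3: the constant.} The points are distributed as an $N_2(0,I_2)$ sample with each coordinate centered and scaled. So $U^\xi=o_P(1)$, and their empirical law converges to $N_2(0,I_2)$ together with all moments. By P\'olya's theorem, the proportions and the normalized sums of the points in angular sectors converge uniformly over sectors. Take two points with angles $\phi-\psi$ and $\phi+\psi$, where $0<\psi<\pi$. Their halves agree, up to $o_P(n)$ points, with the sectors $(\phi-\pi,\phi)$ and $(\phi,\phi+\pi)$. Uniformly over pairs, the two half means are $\pm\sqrt{2/\pi}\,(\sin\phi,-\cos\phi)+o_P(1)$.

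With these limits substituted, the summand is an almost everywhere continuous function of the two points, with polynomial growth. Hence $T^\xi$ converges in probability to its mean for two independent $N_2(0,I_2)$ points. The split does not depend on the origin of angles. So we may take $\phi$ and $\psi$ independent and uniform on $(0,2\pi)$ and $(0,\pi)$. A radius has mean $\sqrt{\pi/2}$ and second moment $2$. Given the angles, the products of the centered coordinates of the two points have means
\[
\sin(2\phi\mp2\psi)\pm\cos(2\phi\mp\psi)-\pi^{-1}\sin2\phi=A\sin2\phi\pm B\cos2\phi,
\]
where $A=\cos2\psi+\sin\psi-1/\pi$ and $B=\cos\psi-\sin2\psi$. The limit is therefore
\[
\frac{E(A^2)-E(B^2)}2=\frac12\Big\{\Big(1-\frac4{3\pi}-\frac3{\pi^2}\Big)-\Big(1-\frac8{3\pi}\Big)\Big\}=\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{c31}]
By passing to subsequences, we may assume that $\kappa\to\infty$ or that $\kappa$ is bounded. From (\ref{TB}), (\ref{GF}) and $\|\cB\|\le C$, we have $\max_\pi\widehat\delta_D(\pi)=O_P(\delta)$. With Theorem \ref{t31}, this settles the first case.

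In the second case, $r_1,r_2\to\infty$. The limit theorem of \cite{YA16} and Proposition \ref{p31} give $\hU/\delta\Rightarrow N(0,1)$. For $i<j$, the vectors $a_{ij}$ and $a_{ji}$ depend only on $i+j$, and pairs with the same sum are disjoint. Each of the fewer than $2n$ values of $i+j$ thus contributes at most $C\|A\|^2/n$ to $\|\cB A\|_F^2$. So $\|\cB A\|_F\le C\|A\|$. Since $\|G_l\|=O_P(\sqrt n)$ by Lemma \ref{mom}, (\ref{TB}) and (\ref{GF}) give $\max_\pi|\widehat\delta_D(\pi)/\delta-1|=o_P(1)$. Both bounds now follow from Theorem \ref{t31}. Finally, $\kappa\ge1$, and $\kappa\to\infty$ exactly when $\min\{r_1,r_2\}/n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t41}]
We use the orthonormal basis $(e_ie_j^T+e_je_i^T)/\sqrt2$ of the symmetric matrices with zero diagonal. Extend $\cE$ to this space as $(d/N)\sum_{s<t}M_{st}\otimes M_{st}-\cP$, which leaves its norms unchanged. Different letters denote different indices. By symmetry and the zero row sums,
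\[
\cP(ij,ij)=\frac dN,\quad\cP(ij,ik)=-\frac{d/N}{n-2},\quad\cP(ij,kl)=\frac{2d/N}{(n-2)(n-3)}.
\]
The coordinates of $M_{st}$ satisfy, uniformly,
\begin{gather*}
M_{st}(st)=1+O(1/n),\qquad M_{st}(sj)=-\{1-\sigma(s,t,j)+o(1)\}/n,\\
M_{st}(ij)=2\{1-\sigma(s,t,i)\sigma(s,t,j)+o(1)\}/n^2.
\end{gather*}
Summing over $\{s,t\}$, we obtain
\begin{equation}\label{ent}
\cE(ij,ij)=O(1/n),\quad\cE(ij,ik)=\{z+o(1)\}/n,\quad\cE(ij,kl)=O(1/n^2),
\end{equation}
where
\[
z=\sigma(i,j,k)+\sigma(i,k,j)-1+\ave_t\{1-\sigma(i,t,j)\}\{1-\sigma(i,t,k)\}.
\]
In the rest of this proof, probabilities refer to uniformly random distinct indices.

(i) By (\ref{ent}), $n\varepsilon_D=2E(z^2)+o(1)$, so $z=o_P(1)$. If $\sigma(i,j,k)=\sigma(i,k,j)=1$, then $z\ge1$. This event thus has probability $o(1)$. The balance condition gives $E\{\sigma(i,j,k)+\sigma(i,k,j)\}=o(1)$, so the event that both equal $-1$ also has probability $o(1)$. Together with $\sigma(j,i,k)=-\sigma(i,j,k)$, this proves (i).

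(ii) We may pass to a subsequence on which $n^2\varepsilon_D$ is bounded, so that (i) applies. Put $m_r=\ave_t\prod_{v=1}^r\sigma(i,t,j_v)$. Alternation and balance give $m_1=o_P(1)$. Then $z=o_P(1)$ gives $m_2=o_P(1)$. With $\rho=\ave_j\,\sigma(i,t,j)\sigma(i,t',j)$, we have $E(m_r^2)=E(\rho^r)+o(1)$ and $|\rho|\le1$. Hence $m_3$ and $m_4$ are also $o_P(1)$.

Let $\sigma_1,...,\sigma_4$ be $\sigma(i,j,k)$, $\sigma(i,j,l)$, $\sigma(i,k,l)$ and $\sigma(j,k,l)$. Up to $o_P(1)$, the contributions to $n^2\cE(ij,kl)$ are as follows.
\begin{itemize}
\item The pairs $\{s,t\}=\{i,j\},\{k,l\}$ give $4-2\sigma_1\sigma_2-2\sigma_3\sigma_4$.
\item The pairs $\{i,k\},\{i,l\},\{j,k\},\{j,l\}$ give $(1+\sigma_1)(1+\sigma_3)$, $(1+\sigma_2)(1-\sigma_3)$, $(1-\sigma_1)(1+\sigma_4)$ and $(1-\sigma_2)(1-\sigma_4)$.
\item The pairs containing exactly one of $i,j,k,l$ give $-8$, because $m_1,m_2,m_3=o_P(1)$.
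\item The remaining pairs give $2$, because $m_2,m_4=o_P(1)$. The term $-\cP$ gives $-2$.
\end{itemize}
Their sum is $Z=(\sigma_1-\sigma_2)(\sigma_3-\sigma_4)-2\sigma_1\sigma_2-2\sigma_3\sigma_4$. With $\omega=\sigma_1\sigma_2\sigma_3\sigma_4$,
\[
Z^2=12+12\omega-4\sigma_1\sigma_2-4\sigma_3\sigma_4+8(\sigma_1-\sigma_2)(\sigma_3-\sigma_4).
\]
Any two of the four triples share two indices, so alternation and balance give $E(\sigma_a\sigma_b)=o(1)$ for $a\ne b$. There are $\{1+o(1)\}n^4/4$ entries of the form $\cE(ij,kl)$. Therefore
\[
n^2\varepsilon_D\ge E(Z^2)/2+o(1)=6+6E(\omega)+o(1).
\]
Now take a sequence of five indices, and multiply $\omega$ over its five subsequences of length four. Each triple occurs twice, so the product is $1$. The five values cannot all be $-1$, and their sum is at least $-3$. Hence $E(\omega)\ge-3/5$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p41}]
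For a transposition $\nu$, let $v_\nu=\|T_D(\nu)-T_D\|_{L^2}$. Choose $\lfloor n/2\rfloor$ disjoint transpositions of positions, and apply each or not according to a sign. Then $T_D(\pi)-\hU$ is a polynomial $f$ of degree at most $4$ in the signs. Filmus et al.\ \cite{FHKL} proved that a polynomial of degree $k$ on the discrete cube satisfies
\[
\sum_s\ave_x|f(x)-f(x^{(s)})|/2\le k^2\max|f|,
\]
where $x^{(s)}$ is $x$ with sign $s$ reversed. Take expectations over the data and average over the choice of transpositions. The $L^1$- and $L^2$-norms of a Gaussian polynomial of degree $4$ are comparable, so
\[
E\Big(\max_\pi|T_D(\pi)-\hU|\Big)\ge cn\,\ave_\nu v_\nu.
\]
The walk by uniform transpositions has spectral gap $2/(n-1)$ \cite{DS}. With Lemma \ref{l31}, this gives $\ave_\nu v_\nu^2\ge4\varepsilon_D\delta^2/(n-1)$. Only entries involving an index moved by $\nu$ differ between $\cE$ and $\cE^\nu$. So (\ref{ent}) gives $\|\cE-\cE^\nu\|_{\HS}\le C$, and (\ref{iso}) gives $v_\nu\le C\delta/n$. Hence $\ave_\nu v_\nu\ge c\varepsilon_D\delta$.
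\end{proof}

Kunisky and Yu \cite{KY} studied related character matrices for Paley graphs. The proof of the next lemma enlarges and completes the sum, as is usual for the quadratic large sieve.

\begin{lem}\label{char}
For the QR design and $A\in\cW$, let $Q_{ij}=\sum_{k,l}\sigma(i,j,k)\sigma(i,j,l)A_{kl}$. Then $\|Q\|_F\le2q\|A\|_F$.
\end{lem}

\begin{proof}
For $f\in\mathbb F_q[x]$ of degree at most $2$, let $Q(f)=\sum_{k\ne l}\chi\{f(t_k)f(t_l)\}A_{kl}$. Then $Q(f)=Q_{ij}$ for each of the $q-1$ nonzero multiples of $(x-t_i)(x-t_j)$. We compute $\sum_fQ(f)^2$ over all $q^3$ polynomials.

The sum $\sum_f\chi\{f(t_k)f(t_l)f(t_{k'})f(t_{l'})\}$ is $q(q-1)^2$ for equal pairs. It is $0$ for pairs sharing one index, since the values at three points range freely. For four distinct points $s_1,...,s_4$, the values $y_a=f(s_a)$ range over the hyperplane $\sum_aw_ay_a=0$, where $w_a=\prod_{b\ne a}(s_a-s_b)^{-1}$. The product $w_1w_2w_3w_4$ is a square. So the sum equals
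\[
\sum_{y_1+\cdots+y_4=0}\chi(y_1y_2y_3y_4)=\frac1q\sum_{h\in\mathbb F_q}\Big(\sum_y\chi(y)e^{2\pi\sqrt{-1}hy/q}\Big)^4=q(q-1),
\]
because a quadratic Gauss sum has fourth power $q^2$.

Since $A$ has zero row sums, the sums of $A_{kl}A_{k'l'}$ over equal, overlapping and disjoint pairs are $2\|A\|_F^2$, $-4\|A\|_F^2$ and $2\|A\|_F^2$. Hence
\[
(q-1)\|Q\|_F^2/2\le\sum_fQ(f)^2=2q^2(q-1)\|A\|_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proofs of Theorem \ref{t42} and Remark \ref{r3}]
For $A\in\cW$, put $R_{ij}=\sum_k\sigma(i,j,k)A_{ik}$ and $\mathcal LA=R+R^T$. For fixed $i$, the matrix $(\sigma(i,j,k))_{j,k}$ arises from $(\chi(s-t))_{s,t\in\mathbb F_q}$ by restriction and by multiplying rows and columns by $0$ or $\pm1$. The latter matrix has norm $\sqrt q$, so $\|R\|_F\le\sqrt q\,\|A\|_F$. Alternation gives, for $A'\in\cW$,
\begin{equation}\label{skew}
\langle\mathcal LA,A'\rangle=2\sum_{i,j,k}\sigma(i,j,k)A_{ik}A'_{ij}=-\langle A,\mathcal LA'\rangle.
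\end{equation}

Fix $i\ne j$. Let $b=\#V_{ij}-\#V_{ji}$ and $s=e_i-e_j+\sum_k\sigma(i,j,k)e_k$. Then $a_{ij}=(\one+s)/(n+b)$ and $a_{ji}=(\one-s)/(n-b)$. Since $A\one=0$, the quantity $(e_i-a_{ij})^TA(e_j-a_{ji})$ equals
\[
A_{ij}+\frac{R_{ij}-A_{ij}}{n-b}+\frac{R_{ji}-A_{ij}}{n+b}-\frac{Q_{ij}+2R_{ij}+2R_{ji}-2A_{ij}}{n^2-b^2}.
\]
By (\ref{bal}), $1/(n\pm b)=1/n+O(n^{-3/2})$. Let $\mathcal FA$ have zero diagonal and entries $u_{ij}^TAu_{ji}$. The normalization of the $u_{ij}$ multiplies each entry by $1+O(1/n)$. Lemma \ref{char} now gives
\[
\|\mathcal FA-A-\mathcal LA/n\|_F\le C\|A\|_F/n.
\]
Expand $\langle A,(I+\cE)A'\rangle=(d/N)\langle\mathcal FA,\mathcal FA'\rangle$. The two terms of first order in $\mathcal L$ cancel by (\ref{skew}), and $\|\mathcal L\|^2/n^2\le8/n$. Hence $\|\cE\|\le C/n$. The theorem follows from $\varepsilon_D\le\|\cE\|^2$ and (\ref{rep}).

For the remark, every $A\in\cW$ is $\cP(XX^T)$ for some $X$, since adding a multiple of $I_n$ makes $A$ positive definite. By (\ref{rep}), the supremum equals $n\|\cE\|/\sqrt2\ge n(\varepsilon_D/2)^{1/2}$, and Theorem \ref{t41} applies. For the ECDM design, $\|\cE\|\le C$ by (\ref{Bk}), and $\|\cE\|\ge\tau+o(1)$ by Step 3 in the proof of Theorem \ref{t32}.
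\end{proof}

\begin{proof}[Proof of Corollary \ref{c41}]
We have $\|\cE\|\le C/n$ and $\|\cE\|_{\HS}\le C$. Take $t=n\log n$, so that $n!\le e^t$. By (\ref{rep}) and Lemma \ref{mom}, the $L^t$-norm of $\max_\pi|T_{\QR}(\pi)-\hU|/\delta$ is at most
\[
C\{(n^{-1}\log n)^{1/2}+(\log n)^2\kappa/n\}.
\]
Since $\kappa/n\le3n^{-1/2}+(r_1r_2)^{-1/2}$, the first claim follows. Theorem \ref{t42} for $(X_l,X_l)$ and (\ref{GF}) give $\max_\pi|\widehat\delta_{\QR}(\pi)/\delta-1|=o_P(1)$. Also, $\hU/\delta\Rightarrow N(0,1)$ when $r_1r_2\to\infty$, as in the proof of Corollary \ref{c31}. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p51}]
Given the labels, the $x_{1j}$ are independent with means $\Sigma_*x_{2j}$. The estimator involves only the products $x_{1i}^Tx_{1j}$ with $i\ne j$. So its conditional mean is $\Delta$ times the ECDM statistic of the sorted pairs $(x_{2j},x_{2j})$, which is bounded.

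Let $y(s)=\mathrm{sign}(s-1/2)$. For scaled positions $s<t$ and $v=|s+t-1|/2$, the two half means converge uniformly to $4v-1$ and $1-4v$. By bounded convergence, the required limit is
\[
2\iint_{0<s<t<1}\{y(s)+1-4v\}^2\{y(t)-1+4v\}^2\,ds\,dt.
\]
By symmetry, we restrict to $s+t>1$ and double the result. There $y(t)=1$, and $h=(t-s)/2$ ranges over $(0,1/2-v)$. Also, $y(s)=1$ exactly when $h<v$. Since $ds\,dt=2\,dv\,dh$, the substitution $w=4v$ gives
\[
\frac12\Big\{\int_0^1w^3(2-w)^2dw+\int_0^12(1-w)w^4dw+\int_1^2w^2(2-w)^3dw\Big\}.
\]
The three integrals are $11/30$, $2/30$ and $11/30$, so the limit is $2/5$.
\end{proof}

\end{document}
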